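# Numerical Ranges and the Complexity of Inverse Strongly Monotone Equations and Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\Omega$ be a closed convex subset of the right half-plane that is symmetric about the real axis and contains $[0,\infty)$. We consider nonlinear $1$-inverse strongly monotone operators on Hilbert spaces whose inverses have numerical range in $\Omega$. For every such $\Omega$, we determine up to absolute constants how many evaluations a deterministic method needs to reach a given residual. The answer is an explicit integral of the angular opening of $\Omega$, and it has the same order as for affine equations. It yields a necessary and sufficient condition for Nesterov's rate. For Lipschitz monotone variational inequalities with numerical range in the unit disc, we give one method that needs no further knowledge of that range. It comes within a factor $e^{O(1+\sqrt{\log \mathcal N})}$ of the corresponding affine lower bound $\mathcal N$. We apply these results to fixed point problems and to split general systems of variational inequalities.

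**Keywords.** Acceleration; Inverse strongly monotone operators; Numerical range; Oracle complexity; Split general system of variational inequalities.

## 1. Introduction

Many problems in optimization, equilibrium theory and signal recovery reduce to finding a zero of a monotone operator on a real Hilbert space $H$. The basic model is the variational inequality: given a nonempty closed convex set $C$ and $F:H\to H$, find $x\in C$ such that
$$\langle Fx,v-x\rangle\ge 0\quad\text{for all } v\in C.$$
Equivalently, $0\in Fx+N_Cx$, where $N_C$ is the normal cone operator. We measure the cost of a method by the number of operator evaluations.

In 2008, Ceng, Wang and Yao [5] studied the problem of finding $(x,y)\in C\times C$ with
$$\langle \lambda Ay+x-y,\,v-x\rangle\ge0,\qquad \langle \mu Bx+y-x,\,v-y\rangle\ge0\qquad\text{for all }v\in C. \tag{1.1}$$
Siriyan and Kangtunyakarn [21] introduced its split version (SGSV). There $(Dx,Dy)$ must also solve a second system of the form (1.1), with data $Q,\bar A,\bar B,\alpha,\gamma$, where $D$ is a bounded linear operator.

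Recently, Worapun and Kangtunyakarn [22] proposed a Halpern-type iteration for the SGSV, aiming at more efficient convergence. As is usual, they assume that the operators are inverse strongly monotone, that is, $\langle Ax-Ay,x-y\rangle\ge a\|Ax-Ay\|^2$, and they reduce the problem to nonexpansive mappings. This reduction discards information. The operator behind (1.1) is a symmetric linear map plus a perturbation controlled by $\lambda$ and $\mu$. It is generally not a gradient, but it may be close to one. This suggests a general question: *how fast can a monotone problem be solved, given how far its operator is from a gradient?*

The two extreme cases are understood. Normalize the operator and the initial distance to a solution, and ask for residual $\varepsilon$.

- For inverse strongly monotone operators, Halpern's iteration needs $O(\varepsilon^{-1})$ evaluations [7, 13], and this is optimal [19]. See [23] for recent work on the exactly optimal methods.
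- For gradients of smooth convex functions, the optimal order is Nesterov's $\varepsilon^{-1/2}$ [10, 11, 16, 17].

For linear equations, the intermediate cases are governed by polynomial approximation on the spectrum or the numerical range [2, 8, 18]. Azizian et al. [1] applied this theory to games, with local guarantees for nonlinear operators. Chen, Lan and Ouyang [6] obtained global intermediate rates when the operator is supplied as a gradient plus a separately accessible monotone part.

In this paper, we obtain global results for nonlinear operators and general convex numerical ranges, using only values of the operator. Call $K\subset\mathbb C$ a *region* if it is closed, convex, symmetric about the real axis, and $0\in K\subset\{\operatorname{Re}z\ge0\}$. Its *opening* is
$$\vartheta_K(r)=\max\{\arg z: z\in K,\ |z|=r\},$$
taken to be $0$ if there is no such $z$. This function is nonincreasing, with values in $[0,\pi/2]$. Put
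$$\nu(\theta)=\frac{\pi}{2(\pi-\theta)},\qquad \mathcal N_K(a,b)=\exp\int_a^b\nu(\vartheta_K(r))\,\frac{dr}{r}. \tag{1.2}$$

Our main result, Theorem 3.2, concerns $1$-inverse strongly monotone operators whose inverses have numerical range in a region $\Omega\supset[0,\infty)$. Their deterministic complexity is $\mathcal N_\Omega(1,1/\varepsilon)$, up to absolute constants. The two classical cases are the half-plane and the half-line. Since the lower bound uses affine operators, nonlinearity costs only a constant factor, however the opening varies with the scale. In particular, Nesterov's rate is attainable exactly when $\int_1^\infty\vartheta_\Omega(r)\,dr/r<\infty$.

Theorem 3.3 concerns variational inequalities in which $F$ itself has numerical range in a region $K$ inside the unit disc. One method, independent of $K$, needs $\mathcal N_K(\varepsilon,1)^{1+o(1)}$ evaluations and projections, uniformly in $K$. Order $\mathcal N_K(\varepsilon,1)$ is necessary when $K$ reaches the unit circle.

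The algorithm is an anchored iteration with memory. Its analysis borrows frequency multipliers and a homotopy argument from control theory [12, 14, 24]. It also uses the representation of nonlocal operators by extension to a half-plane [4], relative error criteria [15], and repeated regularization as in [11]. The central step is an extension that uses a different supporting line of $\Omega$ at each height. The lower bound follows the method of Nemirovsky [16]; see also [19].

## 2. Preliminaries

The symbols $\lesssim$, $\asymp$ and $O(\cdot)$ hide absolute constants. Complexified inner products are linear in the first variable. On $[0,\pi/2]$, the function $\nu$ is increasing and $1$-Lipschitz, with values in $[1/2,1]$.

Let $F:H\to H$ be Lipschitz and let $K$ be a region. We write $W(F)\subset K$ if, for every finite-dimensional subspace $V$, the Jacobian $J$ of $P_VF|_V$ satisfies
$$\langle J\xi,\xi\rangle\in\|\xi\|^2K\quad\text{for all }\xi\in V+iV$$
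at almost every point of $V$. Since $K$ is closed and convex, this condition on Jacobians passes to mollifications and to pointwise limits of uniformly Lipschitz maps. It is therefore invariant under translations, and it suffices to test $V=H$ when $\dim H<\infty$. The condition implies that $F$ is monotone. If $K$ lies in the unit disc, then $F$ is $2$-Lipschitz, because the norm of a matrix is at most twice its numerical radius.

Let $\Omega\supset[0,\infty)$ be a region, so that $\Omega+[0,\infty)=\Omega$. A maximal monotone operator $M$ has *type* $\Omega$ if
$$W\big((M+\lambda I)^{-1}\big)\subset\Omega\quad\text{for all }\lambda>0.$$
This is what we mean by saying that the possibly multivalued inverse of $M$ has numerical range in $\Omega$. Translating the graph preserves the type. We write $S_\psi=\{re^{it}:r\ge0,\ |t|\le\psi\}$.

**Lemma 2.1.**

(i) *Let $\dim H<\infty$ and let $A$ be monotone and Lipschitz. If $\langle\xi,A'(x)\xi\rangle\in\|A'(x)\xi\|^2\,\Omega$ for almost all $x$ and all complex $\xi$, then $A$ has type $\Omega$.*

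(ii) *If $F$ is Lipschitz and $W(F)\subset S_\psi$ with $\psi\le\pi/2$, then $F+N_C$ has type $S_\psi$.*

*Proof.* (i) The map $A+\lambda I$ is bi-Lipschitz. Its inverse therefore has Jacobian $(J+\lambda I)^{-1}$ almost everywhere, with $J=A'(x)$ as in the hypothesis. For $\eta=(J+\lambda I)\xi$, we have $\|J\xi\|\le\|\eta\|$ and
$$\langle\xi,\eta\rangle=\langle\xi,J\xi\rangle+\lambda\|\xi\|^2\in\|\eta\|^2\Omega.$$

(ii) We first show that $W(G^{-1})\subset S_\psi$ if $G$ is Lipschitz and strongly monotone with $W(G)\subset S_\psi$. In finite dimension, this follows from $\langle J^{-1}J\xi,J\xi\rangle=\overline{\langle J\xi,\xi\rangle}$. In general, fix $V$ and take increasing finite-dimensional spaces $V_n\supset V$ such that the closure of their union contains $G^{-1}(V)$. The Galerkin inverses $(P_{V_n}G|_{V_n})^{-1}$ are uniformly Lipschitz and converge to $G^{-1}$ on $V$. This proves the claim.

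Apply it to $G_n=F+n(I-P_C)+\lambda I$, noting that $I-P_C$ is the gradient of a convex function. If $c=Fx+w+\lambda x$ with $w\in N_Cx$, then $G_n(x+w/n)\to c$. Hence $G_n^{-1}\to(F+N_C+\lambda I)^{-1}$ pointwise. □

Write $J_{\Lambda M}=(I+\Lambda M)^{-1}$. If $y\in Mx$, $x^*=J_{\Lambda M}c$ and $y^*=(c-x^*)/\Lambda$, then monotonicity gives
$$\max\{\|x-x^*\|,\ \Lambda\|y-y^*\|\}\le\|x+\Lambda y-c\|. \tag{2.1}$$
A *$\Lambda$-solver* for $M$ is a procedure that, given a center $c$ and a starting point $z$, returns a pair $(x,y)$ with
$$y\in Mx,\qquad\|x+\Lambda y-c\|\le\tfrac12\|z-J_{\Lambda M}c\|.$$
By (2.1), $j$ successive calls replace $\frac12$ by $2^{-j}$.

**Lemma 2.2.** *Suppose that $M$ has a $\Lambda$-solver, and let $\rho\ge1$.*

(i) *Given $c$ and $z$, one call yields $y\in Mx$ with $\|x+\rho\Lambda y-c\|\le4\rho\|z-J_{\rho\Lambda M}c\|$.*

(ii) *If $\rho\le\rho_0$, there is a $\rho\Lambda$-solver whose number of calls depends only on $\rho_0$.*

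(iii) *If $0\in Mx^*$ and $R=\|u-x^*\|$, the call with $c=z=u$ gives $\|y\|\le3R/(2\Lambda)$ and $\|x-x^*\|\le3R/2$.*

*Moreover, if $F$ is monotone and $2$-Lipschitz, then $F+N_C$ has a $1$-solver using $O(1)$ evaluations and projections.*

*Proof.* Put $x^*=J_{\rho\Lambda M}c$ and $c'=(1-1/\rho)z+c/\rho$. The resolvent identity gives $\|J_{\Lambda M}c'-x^*\|\le(1-1/\rho)\|z-x^*\|$. Make $j\ge1$ calls with center $c'$, starting from $z$. Then $e=x+\Lambda y-c'$ satisfies $\|e\|\le2^{1-j}\|z-x^*\|$, and
$$\|x-x^*\|\le(1-1/\rho+2^{1-j})\|z-x^*\|,\qquad x+\rho\Lambda y-c=\rho e+(\rho-1)(z-x).$$
Taking $j=1$ proves (i). Taking $2^{1-j}\le1/(2\rho_0)$ and iterating proves (ii). Part (iii) follows from (2.1), since $\|u-J_{\Lambda M}u\|\le R$ and $\|J_{\Lambda M}u-x^*\|\le R$.

For the last assertion, let $\Lambda=1/16$, $x=P_C(c-\Lambda Fz)$ and $y=Fx+(c-\Lambda Fz-x)/\Lambda$. With $x^*=J_{\Lambda(F+N_C)}c$, we have $\|x-x^*\|\le\frac18\|z-x^*\|$. Therefore
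$$\|x+\Lambda y-c\|=\Lambda\|Fx-Fz\|\le\tfrac9{64}\|z-x^*\|.$$
Now apply (ii). □

We need two classical facts from potential theory.

**Lemma 2.3** (Carleman's estimate; see [9, Section 8.1]). *Let $v\ge0$ be continuous and subharmonic on $\mathbb C$. Suppose that, for $0<r\le1$, it has a zero on $|z|=r$, and every arc of that circle on which $v>0$ has angle at most $\Theta(r)$, where $\Theta$ is measurable. Then, for $\rho<1/4$,*
$$\max_{|z|=\rho}v\lesssim\exp\Big(-\pi\int_{2\rho}^{1/2}\frac{dr}{r\Theta(r)}\Big)\max_{|z|=1}v.$$

**Lemma 2.4** (see [20, Chapter 5]). *A compact connected subset $K$ of the closed unit disc with diameter at least $1$ has capacity at least $1/4$. Consequently, $\max_{|z|\le1}|P|\le8^n\max_K|P|$ for polynomials $P$ of degree at most $n$.*

**Lemma 2.5.** *Let $K$ be a compact connected subset of the closed unit disc, symmetric about the real axis. Suppose that $re^{i\psi(r)}\in K$ for $0<r\le1$, where $\psi$ is measurable with values in $[0,\pi/2]$. Let $0<\varepsilon\le1$. Suppose that, in every finite dimension, a deterministic method with $n$ evaluations finds $x$ with $\|Fx\|\le\varepsilon$ for all maps $Fx=Z(x-x^*)$, where $\|x^*\|\le1$ and $Z$ is real and normal with spectrum in $K$. Then*
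$$n+1\gtrsim\exp\int_\varepsilon^1\nu(\psi(r))\,\frac{dr}r.$$

*Proof.* Let $\mathcal P$ be the set of real polynomials of degree at most $n+1$ with $P(0)=0$ and $P'(0)=1$. Put $E=\min_{P\in\mathcal P}\max_K|P|$. By the minimax theorem and Carathéodory's theorem, there are finitely many $z_i\in K$ and probability weights $\mu_i$ with $\sum\mu_i|P(z_i)|^2\ge E^2$ for all $P\in\mathcal P$. Let $Z$ be the direct sum of the multiplications by $z_i$ on $\mathbb C=\mathbb R^2$, and let $x^*=(\sqrt{\mu_i})_i$. Then $\|P(Z)x^*\|\ge E$ on $\mathcal P$.

Put $\mathcal K_j=\operatorname{span}\{Zx^*,\dots,Z^jx^*\}$ and $\mathcal K_0=\{0\}$. We run the method on $Fx=UZU^{T}(x-Ux^*)$, where the isometry $U$ into a space of large dimension is built during the run. Since $0\in K$, this map is admissible.

After the query $x_j$, define $U$ on $\mathcal K_j\ominus\mathcal K_{j-1}$ with image orthogonal to $x_1,\dots,x_j$ and to the earlier images. After the output $x_{n+1}$, define $U$ on $\mathcal K_n^\perp$ in the same way. Then $U^Tx_j\in\mathcal K_{j-1}$, so each answer $Fx_j\in U\mathcal K_j$ is determined when it is needed. Moreover, $Fx_{n+1}=-UP(Z)x^*$ for some $P\in\mathcal P$. Hence $E\le\varepsilon$.

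We may assume $\varepsilon<1/(4e)$, since otherwise the conclusion is trivial. Take an extremal $P$ and put $v=\log^+(|P|/\varepsilon)$. This function vanishes on $K$, and $v\le(n+1)\log8$ on the unit circle by Lemma 2.4. Cauchy's estimate gives $\max_{|z|=e\varepsilon}v\ge1$. Apply Lemma 2.3 with $\Theta=2(\pi-\psi)$. □

## 3. The Complexity Theorems

Both upper bounds rest on the following theorem.

**Theorem 3.1.** *Let $\Omega\supset[0,\infty)$ be a region, and let $M$ be a maximal monotone operator of type $\Omega$ with a $1$-solver. For every $\Lambda\ge1$, there is a $\Lambda$-solver for $M$ that makes $O(\mathcal N_\Omega(1,\Lambda))$ calls of the $1$-solver. Between calls it only forms linear combinations. The coefficients and the number of calls depend only on $\Omega$ and $\Lambda$.*

*Proof.* Let $N\ge1$ be a real number, to be chosen in Step 4. For sequences indexed by $\mathbb Z$, write $\hat y(\omega)=\sum_ny_ne^{-in\omega}$. Integrals in $\omega$ without limits are over $[-\pi,\pi]$.

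**Step 1.** Regularize the opening of $\Omega$.

Let $\vartheta_0=\pi/2$ on $(0,1]$ and $\vartheta_0=\vartheta_\Omega$ on $(1,\infty)$. Put
$$\theta_*(r)=\frac14\int_0^r\vartheta_0(t)\Big(\frac tr\Big)^{1/4}\frac{dt}t,\qquad s(r)=\exp\int_1^r\nu(\theta_*(t))\frac{dt}t.$$
Then $\theta_*\ge\vartheta_0$ and $-r\theta_*'=(\theta_*-\vartheta_0)/4$. Hence $\int_0^\infty(\theta_*-\vartheta_0)\,dr/r\le2\pi$, and so
$$s(\Lambda)\lesssim\mathcal N_\Omega(1,\Lambda). \tag{3.1}$$
Let $r(s)$ be the inverse of $s(r)$. It satisfies $1\le d\log r/d\log s\le2$. Define
$$\theta(s)=\theta_*\big(r(\min\{s,N\})\big),\qquad b(s)=\int_0^sr(t)|\theta'(t)|\,dt.$$
Then $\theta=\pi/2$ on $(0,1]$, $\inf\theta>0$, and $0\le-s\theta'(s)\le\theta(s)/2$. Moreover,
$$\sin\theta(s)\operatorname{Re}z-\cos\theta(s)\,|\operatorname{Im}z|\ge-b(s)\qquad(z\in\Omega,\ s>0). \tag{3.2}$$
To see this, we may assume $s\le N$ and $|z|=r(t)$. The left side equals $r(t)\sin(\theta(s)-|\arg z|)$. It is nonnegative if $t\ge s$. If $t<s$, it is at least $-r(t)(\theta(t)-\theta(s))\ge-b(s)$.

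For $0<\omega\le\pi$, set $\theta_\omega=\theta(1/\omega)$, $r_\omega=r(\min\{N,1/\omega\})$, and
$$\delta(\omega)=\omega+\int_0^\infty\min\Big\{\omega s,\frac1{\omega s}\Big\}|\theta'(s)|\,ds,\qquad q(\omega)=\omega\delta(\omega)+\frac1N.$$
Extend these functions evenly. The bound on $\theta'$ gives
$$\theta(s)\le\theta_\omega\max\{1,(\omega s)^{-1/2}\},\qquad \theta_\omega\le(1+\omega s)\theta(s),\qquad \omega\le2\theta_\omega.$$
Together with $\int|\theta'|\le\pi/2$, this yields
$$\delta\le4\theta_\omega,\qquad|\omega\delta'|\le\delta,\qquad\int_0^\pi\delta\,\frac{d\omega}\omega\le2\pi. \tag{3.3}$$

The measure $d\sigma_\omega=(1+\omega s)e^{-2\omega s}\omega\,ds$ gives mass $O(\omega t)$ to $(0,t)$ and mass $O(e^{-\omega t})$ to $(t,\infty)$. Fubini's theorem therefore gives
$$\int_0^\infty|\theta-\theta_\omega|\,d\sigma_\omega\lesssim\delta,\qquad \omega\int_0^\infty b\,d\sigma_\omega\lesssim r_\omega\min\{\omega,q\}. \tag{3.4}$$
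For the second estimate, use $r(t)\le r_\omega\max\{\omega t,(\omega t)^2\}$ if $\omega\ge1/N$, and $b\le\frac\pi2r(N)$ otherwise.

**Step 2.** Prove an inequality for sequences in the graph of $M$.

Consider the half-plane $\{(t,s):s>0\}$, the strip $\Pi=(0,1)\times(0,\infty)$, and the boundary intervals $I_n=[n,n+\frac12]\times\{0\}$. For $0<\omega\le\pi$, let $V_\omega$ consist of the complex functions $u$ that are $H^1$ on every vertical strip of finite width and satisfy $u(t+1,s)=e^{i\omega}u(t,s)$. Fourier series in $t$ show that
$$\int_0^1|u_t|^2dt\ge\omega^2\int_0^1|u|^2dt. \tag{3.5}$$
Thus the form
$$a(u,v)=\int_\Pi\sin\theta(s)\,\nabla u\cdot\nabla\bar v+\cos\theta(s)\,(u_t\bar v_s-u_s\bar v_t)$$
is bounded and coercive on $V_\omega$. Write $\|u\|_a^2=\operatorname{Re}a(u,u)=\int_\Pi\sin\theta\,|\nabla u|^2$.

Let $V_\omega^0$ be the subspace of functions vanishing on $I_0$. By the Lax–Milgram theorem, there is a unique $u_\omega\in V_\omega$ with $u_\omega=1$ on $I_0$ and $a(u_\omega,v)=0$ for all $v\in V^0_\omega$. It depends continuously on $\omega>0$, as one sees after multiplying by $e^{-i\omega t}$. Put $u_{-\omega}=\bar u_\omega$ and
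$$m(\omega)=\overline{a(u_\omega,u_\omega)},\qquad p(\omega)=\int_\Pi b(s)|\nabla u_\omega|^2.$$
Step 3 shows, independently of the rest of this step, that $|m|\lesssim|\omega|$ and that $p$ is bounded.

Assume that $0\in M0$. We claim that all square summable sequences with $y_n\in Mx_n$ satisfy
$$\int\operatorname{Re}\langle m\hat x,\hat y\rangle+p\|\hat y\|^2\,d\omega\ge0. \tag{3.6}$$

First let $x_n=G(y_n)$, where $G$ is smooth and Lipschitz on a finite-dimensional space, $G(0)=0$ and $W(G)\subset\Omega$. Let $y$ be finitely supported with sum zero. Define
$$Y=\frac1{2\pi}\int\hat y(\omega)u_\omega\,d\omega,\qquad X=G\circ Y.$$
These maps are real. They belong to $H^1$ of the half-plane, by (3.5) and $\hat y=O_y(|\omega|)$. On $I_n$, they equal $y_n$ and $x_n$, respectively. Applying (3.2) to $\langle G'(Y)\xi,\xi\rangle$ with $\xi=Y_t+iY_s$ gives
$$\sin\theta\,\langle\nabla Y,\nabla X\rangle+\cos\theta\,\big(\langle Y_t,X_s\rangle-\langle Y_s,X_t\rangle\big)+b\|\nabla Y\|^2\ge0.$$
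Integrate over the half-plane, and apply Parseval's identity to the transform $X_\omega=\sum_nX(\cdot+n,\cdot)e^{-in\omega}$. We have $Y_\omega=\hat y(\omega)u_\omega$, and the components of $X_\omega-\hat x(\omega)u_\omega$ lie in $V_\omega^0$. Summing over components gives $a(Y_\omega,X_\omega)=\bar m\langle\hat y,\hat x\rangle$, which proves (3.6) in this case.

Compression to the span of the $y_n$ and mollification extend the inequality to every Lipschitz $G:H\to H$ with $G(0)=0$ and $W(G)\subset\Omega$. Density extends it to all $y\in\ell^2$. Finally, apply it to $x_n=(M+\lambda I)^{-1}(y_n+\lambda x_n)$ and let $\lambda\to0$.

**Step 3.** Prove that, for an absolute constant $c_1$ and $0<\omega\le\pi$,
$$\operatorname{Re}m\gtrsim\omega\theta_\omega,\qquad|m-\omega e^{i(\pi/2-\theta_\omega)}|\le c_1\omega\delta,\qquad p\lesssim r_\omega\min\{\omega,q\}. \tag{3.7}$$

Write $u=u_\omega$, and let $\varphi(s)$ be the norm of $u(\cdot,s)$ in $L^2(0,1)$. Then $\varphi(0)^2\ge\frac12$, and (3.5) gives the first estimate:
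$$\operatorname{Re}m\ge\sin\theta_\omega\int_0^{1/\omega}(\varphi'^2+\omega^2\varphi^2)\,ds\ge\tfrac12\tanh(1)\,\omega\sin\theta_\omega.$$

For the second estimate, put $g=e^{i\omega t-\omega s}$ and $\mu=\omega e^{-i(\pi/2-\theta_\omega)}$. Let $a_0$ be the form $a$ with $\theta$ replaced by the constant $\theta_\omega$. Integration by parts gives
$$a_0(g,v)=\mu\int_0^1(g\bar v)(t,0)\,dt,\qquad a_0(v,g)=\mu\int_0^1(v\bar g)(t,0)\,dt.$$
Choose $\zeta\in V_\omega$ supported in $\{s\le1\}$, with $\|\zeta\|_{H^1(\Pi)}\lesssim\omega$, such that $\tilde g=g+\zeta$ equals $1$ on $I_0$. Cutting off $1-e^{i\omega t}$ near $I_0$ gives such a function.

Let $v\in V_\omega^0$. Since $\theta=\pi/2$ on the unit square, the trace and Poincaré inequalities there give $|a_0(g,v)|+|a(\zeta,v)|\lesssim\omega\|v\|_a$. Since $|\theta-\theta_\omega|\le(1+\omega s)\theta$, the Cauchy–Schwarz inequality and (3.4) give
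$$|(a-a_0)(g,v)|^2\lesssim\|v\|_a^2\int_0^\infty\frac{|\theta-\theta_\omega|^2}{\theta}\,\omega^2e^{-2\omega s}ds\lesssim\omega\delta\|v\|_a^2.$$
The same bounds hold with the arguments interchanged. As $\omega\le\delta$, we obtain
$$|a(\tilde g,v)|+|a(v,\tilde g)|\lesssim(\omega\delta)^{1/2}\|v\|_a.$$
Take $v=u-\tilde g$. Then $\|v\|_a^2=-\operatorname{Re}a(\tilde g,v)$, so $\|v\|_a^2\lesssim\omega\delta$. Using (3.4) once more,
$$\bar m=a(u,\tilde g)=a(\tilde g,\tilde g)+O(\omega\delta)=a(g,g)+O(\omega\delta)=\mu+O(\omega\delta).$$
In particular, $|m|\lesssim\omega$ and $\operatorname{Re}m\lesssim\omega\theta_\omega$.

For the third estimate, let $e(s)=\sin\theta(s)\int_0^1|\nabla u|^2dt$ and $E(s)=\int_s^\infty e$. Let $\rho(s)$ be bounded, Lipschitz and nondecreasing, with $\rho(0)=0$. Take real parts in $a(u,\rho u)=0$. The term containing $\cos\theta$ vanishes because $|u|^2$ is periodic in $t$. By (3.5),
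$$\int_0^\infty\rho'E=\int_0^\infty\rho e=-\operatorname{Re}\int_\Pi\rho'\sin\theta\;u_s\bar u\le\frac1{2\omega}\int_0^\infty\rho'e.$$
Thus $2\omega E\le-E'$ almost everywhere, and $E(s)\le e^{-2\omega s}\operatorname{Re}m$. Since $b/\sin\theta$ is nondecreasing,
$$p=\int_0^\infty\frac b{\sin\theta}\,e\,ds\le\operatorname{Re}m\int_0^\infty\frac b{\sin\theta}\,2\omega e^{-2\omega s}ds\lesssim\omega\int_0^\infty b\,d\sigma_\omega.$$
Now (3.4) completes the proof of (3.7).

**Step 4.** Construct the memory kernel.

Put $c_0=5c_1+8$. For $0<\omega\le\pi$, define
$$\Delta=c_0\,q/\omega,\qquad\phi=\max\{0,\ \pi-\theta_\omega-\Delta\}.$$
The function $\phi$ vanishes outside $(1/N,1)$, and $|\phi'|\lesssim1/\omega$ by (3.3). We claim that
$$\operatorname{Re}\big((m+1/N)e^{-i\phi}\big)\gtrsim q. \tag{3.8}$$

- If $\phi=0$, this follows from $\operatorname{Re}m\gtrsim\omega\theta_\omega\gtrsim\omega\delta$.
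- If $\phi>0$ and $\Delta\le3\pi/4$, then $\sin\Delta\ge\Delta/4$. The left side is at least $\omega\sin\Delta-c_1q-q\ge q$.
- If $\phi>0$ and $\Delta>3\pi/4$, then $\phi+\theta_\omega<\pi/4$ and $c_1\delta\le\pi/5$. So $\operatorname{Im}m\ge0$, and the left side is at least $(\operatorname{Re}m+1/N)/\sqrt2\gtrsim q$.

Since $\phi$ is Lipschitz, $\phi(\omega)=\sum_{n\ge1}h_n\sin n\omega$ with $\sum|h_n|<\infty$. Let $h(\omega)=\sum_{n\ge1}h_ne^{-in\omega}$. Then $\operatorname{Im}h=-\phi$, and the conjugate function formula gives
$$\operatorname{Re}h(\omega)=\frac1{2\pi}\,\mathrm{p.v.}\!\int_0^1\phi(t)\Big(\cot\frac{t-\omega}2+\cot\frac{t+\omega}2\Big)dt.$$
The sum of cotangents is $4t/(t^2-\omega^2)$ plus a smooth bounded function. The range $t\le3\omega/2$ contributes $O(1)$, because $\phi\le\pi$ and $|\phi'(t)|\lesssim1/t$. Hence
$$\operatorname{Re}h(\omega)=\frac2\pi\int_\omega^\pi\phi\,\frac{dt}t+O(1)=\log r_\omega+O(1).$$
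The last equality uses $\int_{1/N}^\pi\Delta\,dt/t\lesssim1$ and $d\log r/d\log s=\frac2\pi(\pi-\theta(s))$ for $s\le N$. Since $\phi$ vanishes below $1/N$, the same formula gives $|h(\omega)-h(0)|\lesssim N\omega$ for $\omega\le1/(2N)$.

Let $\Lambda\ge\Lambda_0\ge16$, and choose $N$ by $r(N)=\Lambda/\Lambda_0$. Define a real summable sequence $(k_n)_{n\ge0}$ by
$$\kappa(\omega)=\sum_{n\ge0}k_ne^{-in\omega}=\Lambda e^{h(\omega)-h(0)}.$$
Then $k_0\asymp\Lambda_0$ and $|\kappa|\asymp\Lambda_0r_\omega$. By (3.7) and (3.8), we can fix $\Lambda_0$ as an absolute constant so large that $k_0\ge1$ and
$$\operatorname{Re}\big((m+1/N)\kappa\big)-p\ge q\,r_\omega. \tag{3.9}$$
With $\Lambda_0$ fixed, we have $k_0\lesssim1$ and
$$|\kappa|\lesssim r_\omega\le\Lambda,\qquad|\Lambda-\kappa|\lesssim\Lambda\min\{1,N|\omega|\}, \tag{3.10}$$
$$q\ge\omega^2+\frac1N,\qquad r_\omega\ge\frac1\pi,\qquad r_\omega\gtrsim\frac{\Lambda}{\max\{1,N|\omega|\}^2}. \tag{3.11}$$
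Also $N\lesssim\mathcal N_\Omega(1,\Lambda)$, by (3.1).

**Step 5.** Prove that the recursion with kernel $k$ is stable.

Assume that $0\in M0$, and let all sequences vanish for $n\le0$. Since $k_0>0$, the system
$$x+k*y=f,\qquad y_n\in Mx_n, \tag{3.12}$$
has a unique solution, determined recursively. We show that $f\in\ell^2$ implies $x,y\in\ell^2$.

Take $\Lambda'=N(1+\sup p)$, and replace $\kappa$ by $\kappa_\tau=(1-\tau)\kappa+\tau\Lambda'$, where $0\le\tau\le1$. The left side of (3.9) then has a positive lower bound independent of $\tau$ and $\omega$. By (3.6) and $\langle x_n,y_n\rangle\ge0$, every square summable solution satisfies $\|y\|\le\Gamma\|f\|$, with $\Gamma$ independent of $\tau$.

Our assertion holds for $\tau=1$, by (2.1). Suppose that it holds for some $\tau$. Since the solution is recursive, the bound $\|y\|\le\Gamma\|f\|$ then holds on every initial segment, for every input. A solution for $\tau'$ also solves the system for $\tau$, with input $f+(k_\tau-k_{\tau'})*y$. On each initial segment we therefore have
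$$\|y\|\le\Gamma\|f\|+\Gamma|\tau-\tau'|\sup|\kappa-\Lambda'|\;\|y\|.$$
So the assertion holds for all $\tau'$ within a fixed distance of $\tau$. Finitely many such steps reach $\tau=0$.

**Step 6.** Prove that, given $y^0\in Mx^0$ and $c\in H$, $O(N)$ calls produce a point $z$ with
$$\|z-J_{\Lambda M}c\|\le2^{-13}\|x^0+\Lambda y^0-c\|. \tag{3.13}$$

After translating the graph, we may assume $x^0=y^0=0$. Fix a smooth $\chi:\mathbb R\to[0,1]$ supported in $[0,3]$ and equal to $1$ on $[1,2]$. Let $L\ge N$ be an integer and let $0<\sigma\le1$. Put $f_n=\chi(n/L)c$, and let $x_n=y_n=0$ for $n\le0$. For $n=1,\dots,2L$, compute $y_n\in Mx_n$ with
$$x_n+\sum_{j\ge0}k_jy_{n-j}=f_n+e_n,\qquad\|e_n\|\le\sigma\|y_n-y_{n-1}\|. \tag{3.14}$$
Return $z=L^{-1}\sum_{L<n\le2L}x_n$.

To carry out (3.14), call the $k_0$-solver of Lemma 2.2(ii) $l$ times. Use the center $c_n=f_n-\sum_{j\ge1}k_jy_{n-j}$ and the starting point $c_n-k_0y_{n-1}$. By (2.1),
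$$\|e_n\|\le2^{-l}\big(k_0\|y_n-y_{n-1}\|+\|e_n\|\big).$$
Thus each step costs $O(1)$ calls once $\sigma$ is fixed.

For the analysis, continue (3.14) with $e_n=0$ for $n>2L$. By Step 5, $x,y\in\ell^2$. Put
$$x_n^*=J_{\Lambda M}f_n,\qquad y_n^*=(f_n-x_n^*)/\Lambda,\qquad w=y-y^*,\qquad\mathcal E=\int q\,r_\omega\|\hat w\|^2d\omega.$$
The estimates below are homogeneous in $\|c\|$, so we write them for $\|c\|=1$. Since $\chi$ is smooth and $I-J_{\Lambda M}$ is nonexpansive,
$$\|\omega^j\hat f\|_2\lesssim L^{1/2-j}\quad(j=0,1,2),\qquad\Lambda\|\omega^j\hat y^*\|_2\lesssim L^{1/2-j}\quad(j=0,1). \tag{3.15}$$
We also have
$$\hat x=\hat f+\hat e-\kappa\hat y^*-\kappa\hat w,\qquad\hat x-\hat x^*=\hat e+(\Lambda-\kappa)\hat y^*-\kappa\hat w. \tag{3.16}$$

Add to (3.6) the monotonicity inequality $N^{-1}\int\operatorname{Re}\langle\hat x-\hat x^*,\hat w\rangle\ge0$, and substitute (3.16). By (3.9), the terms quadratic in $\hat w$ are at most $-\mathcal E$. By (3.7) and (3.10), the other terms give
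$$\mathcal E\lesssim\int\Psi\|\hat w\|+\int|\omega|\big(\|\hat f\|+\Lambda\|\hat y^*\|\big)\|\hat y^*\|+\int\|\hat e\|\Big(|\omega|\|\hat y\|+\frac{\|\hat w\|}N\Big), \tag{3.17}$$
where
$$\Psi=|\omega|\|\hat f\|+|\omega|r_\omega\|\hat y^*\|+\frac\Lambda N\min\{1,N|\omega|\}\|\hat y^*\|.$$
By (3.11), (3.15) and $L\ge N$,
$$\int\frac{\Psi^2}{q\,r_\omega}\lesssim\frac N\Lambda\int\omega^2(1+N^2\omega^2)\|\hat f\|^2+N\Lambda\int\omega^2\|\hat y^*\|^2\lesssim\frac1\Lambda.$$
So the first integral in (3.17) is $O(\sqrt{\mathcal E/\Lambda})$. The second is $O(1/\Lambda)$, by (3.15). For the third, note that
$$\|\hat e\|_2\le\sigma\|\omega\hat y\|_2,\qquad\|\omega\hat y\|_2^2+N^{-2}\|\hat w\|_2^2\lesssim\mathcal E+1/\Lambda.$$
It is therefore $O(\sigma(\mathcal E+1/\Lambda))$. Fixing a sufficiently small absolute $\sigma$, we conclude that $\mathcal E\lesssim1/\Lambda$.

Now (3.16) gives
$$\sum_n\|x_n-x_n^*\|^2\lesssim1+N^2/L+N\Lambda\mathcal E\lesssim N.$$
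Since $x_n^*=J_{\Lambda M}c$ for $L<n\le2L$, we obtain $\|z-J_{\Lambda M}c\|^2\lesssim N/L$. Taking $L$ to be a large absolute multiple of $\lceil N\rceil$ proves (3.13).

**Step 7.** Assemble the solver.

For $\Lambda\le\Lambda_0$, use Lemma 2.2(ii). For $\Lambda>\Lambda_0$, suppose that a $\Lambda/16$-solver has been constructed. Let $R$ be the distance from the starting point to $J_{\Lambda M}c$.

Lemma 2.2(i) gives a pair with $\|x+\Lambda y-c\|\le64R$. Step 6 then gives a point within $R/128$ of $J_{\Lambda M}c$. A second use of Lemma 2.2(i) gives a pair with $\|x+\Lambda y-c\|\le R/2$.

The number $T(\Lambda)$ of calls thus satisfies
$$T(\Lambda)\le2T(\Lambda/16)+O(\mathcal N_\Omega(1,\Lambda)).$$
Since $\nu\ge\frac12$, we have $\mathcal N_\Omega(1,\Lambda/16)\le\frac14\mathcal N_\Omega(1,\Lambda)$. Induction gives $T(\Lambda)\lesssim\mathcal N_\Omega(1,\Lambda)$. □

Let $\mathcal A(\Omega)$ be the class of $1$-inverse strongly monotone operators $A:H\to H$ of type $\Omega$ that have a zero. Let $\operatorname{Comp}_\Omega(\varepsilon)$ be the least $n$ with the following property. On every real Hilbert space, some deterministic method, given $u\in H$, makes at most $n$ adaptive evaluations and returns $x$ with
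$$\|Ax\|\le\varepsilon\operatorname{dist}(u,A^{-1}0)\quad\text{for every }A\in\mathcal A(\Omega).$$

**Theorem 3.2.** *For every region $\Omega\supset[0,\infty)$ and every $0<\varepsilon\le1$,*
$$1+\operatorname{Comp}_\Omega(\varepsilon)\asymp\exp\int_1^{1/\varepsilon}\frac{\pi}{2(\pi-\vartheta_\Omega(r))}\,\frac{dr}r,$$
*with absolute constants. The lower bound already holds for affine operators with normal linear part.*

*Proof.* For the upper bound, use the $1$-solver of Lemma 2.2 with $C=H$. Then apply Theorem 3.1 with $\Lambda=2/\varepsilon$, followed by Lemma 2.2(iii).

For the lower bound, let $K=\{0\}\cup\{1/(1+z):z\in\Omega\}$. If $Z$ is normal with spectrum in $K$, the spectral theorem gives $\langle\xi,Z\xi\rangle\in\|Z\xi\|^2(1+\Omega)$. By Lemma 2.1(i), the map $x\mapsto Z(x-x^*)$ belongs to $\mathcal A(\Omega)$.

For $r\ge1$, the segment from $1$ to $1+re^{i\vartheta_\Omega(r)}$ lies in $1+\Omega$. It contains a point of modulus $r$ and argument at least $\vartheta_\Omega(r)-\arcsin(1/r)$. By symmetry, Lemma 2.5 applies to $K$ with $\psi(1/r)\ge\vartheta_\Omega(r)-\pi/(2r)$. The correction changes the integral by $O(1)$. □

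We next allow constraints and prescribe the numerical range of the operator itself.

**Theorem 3.3.** *There is one deterministic method, using only a point $u$, values of $F$ and projections onto $C$, with the following property. Let $F:H\to H$ be Lipschitz with $W(F)\subset K$, where $K$ is any region in the closed unit disc. Let $x^*$ solve the variational inequality, and put $R=\|u-x^*\|$. For $0<\varepsilon\le1$, put $\mathcal N=\mathcal N_K(\varepsilon,1)$. Within its first*
$$\mathcal N\exp O\big(1+\sqrt{\log\mathcal N}\big)$$
*evaluations and projections, the method produces a pair $(x,y)$ with*
$$y\in Fx+N_Cx,\qquad\|y\|\le\varepsilon R,\qquad\|x-x^*\|\le2R.$$
*If $K$ meets the unit circle, every deterministic method that guarantees this residual in all dimensions needs $n$ evaluations with $n+1\gtrsim\mathcal N$. This holds even if $K$ is known, $C=H$ and $F$ is affine.*

*Proof.* The lower bound is Lemma 2.5 with $\psi=\vartheta_K$.

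**Step 1.** Prove the upper bound when $K$ and $\varepsilon$ are known.

Let $M=F+N_C$, $k=\lceil\sqrt{\log(2/\varepsilon)}\,\rceil$ and $r_j=e^{-jk}$. For $1\le j\le k$, let $\psi_j$ be the least positive multiple of $\pi/(2k)$ that is at least $\vartheta_K(r_{j+1})$. Then
$$K+r_j/2\subset S_{\psi_j}.$$
Indeed, if $z\in K$ and $|z|\ge r_{j+1}$, then $|\arg z|\le\psi_j$. If $|z|<r_{j+1}$, then $|\arg(z+r_j/2)|\le2e^{-k}\le1/k$.

By Lemma 2.1(ii), the operator
$$M_j=\frac{M+(r_j/2)I}{r_{j-1}-r_j/2}$$
has type $S_{\psi_j}$. For $r\ge r_j$, put $\Lambda(r)=(r_{j-1}-r_j/2)/(r-r_j/2)$. Then
$$I+r^{-1}M=\Big(1-\frac{r_j}{2r}\Big)\big(I+\Lambda(r)M_j\big),$$
and the scalar factor lies in $[\frac12,1]$. Hence two calls of a $1/r_{j-1}$-solver for $M$ give a $1$-solver for $M_j$. Also, a $\Lambda(r_j)$-solver for $M_j$ gives a $1/r_j$-solver for $M$, and $\Lambda(r_j)\le2e^k$.

By Theorem 3.1, the costs $T_j$ of the resulting $1/r_j$-solvers satisfy $T_0\lesssim1$ and $T_j\lesssim e^{k\nu(\psi_j)}T_{j-1}$. Since $\vartheta_K$ is nonincreasing,
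$$\log T_k\le O(k)+k\sum_{j=1}^k\nu(\vartheta_K(r_{j+1}))\le O(k)+\int_{r_{k+2}}^{r_2}\nu(\vartheta_K(r))\frac{dr}r\le O(k)+\log\mathcal N.$$
The last inequality uses $\log(\varepsilon/r_{k+2})\le4k$. Since $r_k\le\varepsilon/2$, Lemma 2.2(iii) gives the required pair.

**Step 2.** Remove the dependence on $K$ and $\varepsilon$.

The procedure of Step 1 depends only on the list $(k;\psi_1\le\dots\le\psi_k)$. There are at most $4^k$ lists for each $k$. Whether or not its angles are valid, each list defines a procedure of predetermined cost that returns a pair in the graph of $M$.

At stage $i=1,2,\dots$, run all lists, for all $k$, whose cost is at most $2^i8^{-k}$. This stage costs at most $\sum_k4^k2^i8^{-k}\le2^i$. The list from Step 1 has therefore been run after a total cost $O(8^kT_k)$. Finally, $k\lesssim1+\sqrt{\log\mathcal N}$, because $\mathcal N\ge\varepsilon^{-1/2}$. □

## 4. Applications

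In this section, we apply the theorems to fixed point problems, to nearly potential variational inequalities, and to the SGSV.

### 4.1. Fixed point problem

A mapping $T:H\to H$ is nonexpansive exactly when $(I-T)/2$ is $1$-inverse strongly monotone. The optimal rate of Theorem 3.2 is compatible with the strong convergence for which anchored iterations are usually chosen.

**Theorem 4.1.** *Let $A=(I-T)/2\in\mathcal A(\Omega)$, $u\in H$ and $R=\operatorname{dist}(u,\operatorname{Fix}T)$. Put $x_{-1}=u$. For $j\ge0$, let $x_j$ be returned by the $2^j$-solver of Theorem 3.1 for $A$, with center $u$ and starting point $x_{j-1}$. Then $x_j$ converges strongly to $P_{\operatorname{Fix}T}u$, and $\|x_j-Tx_j\|\le6R\,2^{-j}$. Computing $x_0,\dots,x_j$ takes $O(\mathcal N_\Omega(1,2^j))$ evaluations of $T$.*

*Proof.* By Browder's theorem [3], the points $z_j=J_{2^jA}u$ converge strongly to $P_{\operatorname{Fix}T}u$. Also $\|z_j-u\|\le R$. By (2.1), the numbers $\epsilon_j=\|x_j+2^jAx_j-u\|$ satisfy
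$$\epsilon_0\le R/2,\qquad\epsilon_j\le\tfrac12\big(\epsilon_{j-1}+\|z_j-z_{j-1}\|\big).$$
Thus $\epsilon_j\le2R$ and $\epsilon_j\to0$. Now (2.1) gives $\|x_j-z_j\|\to0$ and $2^j\|Ax_j\|\le3R$. The costs sum geometrically, since $\nu\ge\frac12$. □

### 4.2. Nearly potential variational inequalities

For $0\le\beta\le1$, let
$$K_\beta=\{z:|z|\le1,\ \operatorname{Re}z\ge0,\ |\operatorname{Im}z|\le\beta\}.$$
We have $W(F)\subset K_\beta$ whenever $F$ is monotone, $1$-Lipschitz, and differs from a gradient by a $\beta$-Lipschitz map. The decomposition need not be known.

**Theorem 4.2.** *Let $n=\varepsilon^{-1/2}+\beta^{1/2}\varepsilon^{-1}$, where $0<\varepsilon\le1$. For solvable variational inequalities with $W(F)\subset K_\beta$, the method of Theorem 3.3 reaches residual $\varepsilon R$ within $n\,e^{O(1+\sqrt{\log n})}$ evaluations and projections. Every deterministic method needs at least $cn-1$ evaluations in the worst case, where $c>0$ is absolute.*

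*Proof.* The opening of $K_\beta$ is $\pi/2$ for $r\le\beta$ and $\arcsin(\beta/r)$ for $\beta<r\le1$. The latter has bounded integral against $dr/r$. Hence $\mathcal N_{K_\beta}(\varepsilon,1)\asymp n$, and Theorem 3.3 applies. □

### 4.3. Split general system of variational inequalities

Let $A,B:H_1\to H_1$ and $\bar A,\bar B:H_2\to H_2$ be inverse strongly monotone with constants $a,b,\bar a,\bar b$. Suppose that the positive parameters satisfy
$$\beta:=\tfrac13\max\{\lambda/a,\ \mu/b,\ \alpha/\bar a,\ \gamma/\bar b\}\le\tfrac23.$$
For $z=(x,y,\bar x,\bar y)$, put $Ez=(Dx-\bar x,\,Dy-\bar y)$ and
$$\Phi z=(x-y+\lambda Ay,\ \ y-x+\mu Bx,\ \ \bar x-\bar y+\alpha\bar A\bar y,\ \ \bar y-\bar x+\gamma\bar B\bar x).$$
With $\mathcal C=C^2\times Q^2$, the SGSV reads $0\in\Phi z+N_{\math C}z$ and $Ez=0$, where $N_{\math C}$ is the normal cone operator of $\mathcal C$.

**Theorem 4.3.** *Suppose that the SGSV has a solution at distance $R$ from the starting point. Let $0<\eta\le1$ and $n=\eta^{-1}+\beta^{1/2}\eta^{-2}$. Within $n\,e^{O(1+\sqrt{\log n})}$ uses of the four operators, of $D,D^*$, and of the projections, the method of Theorem 3.3 produces $z\in\mathcal C$ with*
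$$\operatorname{dist}(0,\Phi z+N_{\mathcal C}z)\le\eta R,\qquad\|Ez\|\le\eta\|E\|R.$$
*Here $\|E\|$ is assumed known.*

*Proof.* The operator $I-\Phi$ is nonexpansive, so $\Phi$ is monotone and $2$-Lipschitz. Therefore
$$F=\tfrac13\big(\Phi+\|E\|^{-2}E^*E\big)$$
is monotone and $1$-Lipschitz. It differs from a symmetric linear map by a $\beta$-Lipschitz map, so $W(F)\subset K_\beta$. Every solution $z^*$ of the SGSV is a zero of $F+N_{\mathcal C}$.

Apply Theorem 3.3 with $\varepsilon=\eta^2/24$. It gives $w\in Fz+N_{\mathcal C}z$ with $\|w\|\le\varepsilon R$ and $\|z-z^*\|\le2R$, at the cost computed in Theorem 4.2. Monotonicity of $\Phi+N_{\mathcal C}$ yields
$$\|E\|^{-2}\|Ez\|^2\le3\langle w,z-z^*\rangle\le\eta^2R^2/4.$$
Finally, $3w-\|E\|^{-2}E^*Ez$ belongs to $\Phi z+N_{\mathcal C}z$ and has norm at most $\eta R$. □

For comparison, the Halpern rate $\varepsilon^{-1}$ gives $O(\eta^{-2})$ through the same reduction. We do not claim that Theorem 4.3 is optimal among methods that use the components of the SGSV separately.

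## 5. Examples

Since $\nu(\theta)=\frac12+\frac{\theta}{2(\pi-\theta)}$, Theorem 3.2 characterizes the regions on which Nesterov's rate survives:
$$\operatorname{Comp}_\Omega(\varepsilon)=O_\Omega(\varepsilon^{-1/2})\ \text{ as }\varepsilon\to0\quad\Longleftrightarrow\quad\int_1^\infty\vartheta_\Omega(r)\,\frac{dr}r<\infty.$$
Table 1 evaluates (1.2) for several regions, with $t=\operatorname{Re}z\ge0$. In the fourth row, the constants depend on the region and $\varepsilon$ is small.

| Region $\Omega$ | Opening for large $r$ | Order of $1+\operatorname{Comp}_\Omega(\varepsilon)$ |
|---|---|---|
| Right half-plane | $\pi/2$ | $\varepsilon^{-1}$ |
| Sector $S_\psi$ | $\psi$ | $\varepsilon^{-\pi/(2\pi-2\psi)}$ |
| $\lvert\operatorname{Im}z\rvert\le a$, with $a\ge1$ | $\arcsin(a/r)$ | $\min\{\varepsilon^{-1},(a/\varepsilon)^{1/2}\}$ |
| $\lvert\operatorname{Im}z\rvert\le at/\log t$ for large $t$ | $a/\log r+O(\log^{-3}r)$ | $\varepsilon^{-1/2}(\log(1/\varepsilon))^{a/(2\pi)}$ |
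| $\lvert\operatorname{Im}z\rvert\le\sqrt t$ | $O(r^{-1/2})$ | $\varepsilon^{-1/2}$ |
| Half-line $[0,\infty)$ | $0$ | $\varepsilon^{-1/2}$ |

TABLE 1. Optimal numbers of evaluations given by Theorem 3.2

The fifth row shows that Nesterov's rate holds on a class containing operators with no potential. The fourth shows that an opening tending to zero is not enough for that rate.

## 6. Conclusion

We determined, up to absolute constants, the deterministic evaluation complexity of $1$-inverse strongly monotone equations whose inverse has numerical range in any given region containing $[0,\infty)$. For variational inequalities with numerical range in the unit disc, one method comes within a factor $e^{O(1+\sqrt{\log\mathcal N})}$ of the affine bound $\mathcal N$ without knowing the region. We do not know whether that factor can be removed.

The results count operator evaluations and projections only. The methods store past values, and the absolute constants have not been optimized. Versions with short memory, and lower bounds for randomized methods, are not treated here.

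## References

[1] W. Azizian, D. Scieur, I. Mitliagkas, S. Lacoste-Julien, G. Gidel, Accelerating smooth games by manipulating spectral shapes, Proc. Mach. Learn. Res. 108 (2020) 1705–1715.

[2] B. Beckermann, Image numérique, GMRES et polynômes de Faber, C. R. Math. Acad. Sci. Paris 340 (2005) 855–860.

[3] F. E. Browder, Convergence of approximants to fixed points of nonexpansive nonlinear mappings in Banach spaces, Arch. Rational Mech. Anal. 24 (1967) 82–90.

[4] L. Caffarelli, L. Silvestre, An extension problem related to the fractional Laplacian, Comm. Partial Differential Equations 32 (2007) 1245–1260.

[5] L.-C. Ceng, C.-Y. Wang, J.-C. Yao, Strong convergence theorems by a relaxed extragradient method for a general system of variational inequalities, Math. Methods Oper. Res. 67 (2008) 375–390.

[6] Y. Chen, G. Lan, Y. Ouyang, Accelerated schemes for a class of variational inequalities, Math. Program. 165 (2017) 113–149.

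[7] J. Diakonikolas, Halpern iteration for near-optimal and parameter-free monotone inclusion and strong solutions to variational inequalities, Proc. Mach. Learn. Res. 125 (2020) 1428–1451.

[8] M. Eiermann, Fields of values and iterative methods, Linear Algebra Appl. 180 (1993) 167–197.

[9] W. K. Hayman, Subharmonic Functions, Vol. 2, Academic Press, London, 1989.

[10] D. Kim, J. A. Fessler, Optimizing the efficiency of first-order methods for decreasing the gradient of smooth convex functions, J. Optim. Theory Appl. 188 (2021) 192–219.

[11] G. Lan, Y. Ouyang, Z. Zhang, Optimal and parameter-free gradient minimization methods for convex and nonconvex optimization, arXiv:2310.12139.

[12] L. Lessard, B. Recht, A. Packard, Analysis and design of optimization algorithms via integral quadratic constraints, SIAM J. Optim. 26 (2016) 57–95.

[13] F. Lieder, On the convergence rate of the Halpern-iteration, Optim. Lett. 15 (2021) 405–418.

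[14] A. Megretski, A. Rantzer, System analysis via integral quadratic constraints, IEEE Trans. Automat. Control 42 (1997) 819–830.

[15] R. D. C. Monteiro, B. F. Svaiter, An accelerated hybrid proximal extragradient method for convex optimization and its implications to second-order methods, SIAM J. Optim. 23 (2013) 1092–1125.

[16] A. S. Nemirovsky, Information-based complexity of linear operator equations, J. Complexity 8 (1992) 153–175.

[17] Yu. Nesterov, A. Gasnikov, S. Guminov, P. Dvurechensky, Primal–dual accelerated gradient methods with small-dimensional relaxation oracle, Optim. Methods Softw. 36 (2021) 773–810.

[18] O. Nevanlinna, Convergence of Iterations for Linear Equations, Birkhäuser, Basel, 1993.

[19] J. Park, E. K. Ryu, Exact optimal accelerated complexity for fixed-point iterations, Proc. Mach. Learn. Res. 162 (2022) 17420–17457.

[20] T. Ransford, Potential Theory in the Complex Plane, Cambridge University Press, Cambridge, 1995.

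[21] K. Siriyan, A. Kangtunyakarn, Algorithm method for solving the split general system of variational inequalities problem and fixed point problem of nonexpansive mapping with application, Math. Methods Appl. Sci. 41 (2018) 7766–7788.

[22] P. Worapun, A. Kangtunyakarn, Iterative approaches for solving split general variational inequalities systems with applications, J. Nonlinear Funct. Anal. 2026 (2026) 15.

[23] T. Yoon, B. Grimmer, A theory of composition and duality of extremal optimal fixed-point algorithms, arXiv:2605.02231.

[24] G. Zames, P. L. Falb, Stability conditions for systems with monotone and slope-restricted nonlinearities, SIAM J. Control 6 (1968) 89–108.
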